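# The Cost of Manipulating Causal Variables in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature of an episode can serve as a causal variable only if some policy can bring it about. We determine how hard it is to find such a policy, given a simulator and a baseline policy with full support. The benchmark is the best policy whose trajectory likelihood ratio to the baseline has second moment at most $C$. The policy we return need not obey this bound.

In a deterministic environment, $O(C/\varepsilon^2)$ simulated episodes come within $\varepsilon$ of the benchmark. For stochastic environments with horizon $H$ and $A$ actions we prove three results.

1. In every environment, a planner that simulates while it acts comes within $\varepsilon$ in time quasi-polynomial in $H$, $A$, $C$ and $1/\varepsilon$. For fixed $\varepsilon$, the exponent is $O(\log C)$.
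2. Polynomial time is impossible. In the worst case, $H^{\Omega(\log C/\log\log C)}$ simulator calls are needed already for $\varepsilon=1/2$.
3. Polynomial time suffices against policies with $m$ memory states, if the observations come from a known finite partially observed process and the baseline is reactive. The outcome may depend arbitrarily on the history.

The hard environments in the second result satisfy the assumptions of the third. Parsimony of the intervention therefore separates polynomial from superpolynomial cost.

## 1 Introduction

Causal knowledge is useful to an agent because it tells the agent what it can change. Herlau and Larsen (2022) turn this into a definition: a causal variable is a feature of the episode that predicts the return and that a policy can manipulate. They score candidates by the natural indirect effect (Pearl 2001), and leave open why a small causal description should be preferred to a detailed one.

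The two halves of this definition differ in difficulty. Prediction can be checked by watching the baseline policy. Manipulability asserts that a suitable policy exists, and that policy has to be found.

We ask: if a moderate departure from the baseline makes a variable true, how much work does it take to do as well, and does it help if the departure has a small description?

To illustrate, suppose a baseline agent in a maze opens a door once in a thousand episodes. If the maze is deterministic, we can simulate a few thousand episodes and replay a successful one. If the maze is random, success may have been luck. Separating choice from luck at one step requires the value of later choices, where the same difficulty arises again. Resolving this step by step costs time exponential in the horizon.

Our answer has two parts. First, the depth of this recursion is governed by the *information* separating the intervention from the baseline, rather than by the horizon. Theorem 1 gives the upper bound, and Theorem 3 shows that for fixed accuracy its exponent is optimal up to a factor $\log\log C$. Second, the recursion can be avoided when the intervention has small memory and the observation process is known and finite (Theorem 2). Both algorithms also apply to choosing the event at which Herlau and Larsen's agent switches policy.

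**Related Work:** The best-of-$N$ method is well understood when the agent controls the whole trajectory (Huang et al. 2025). Its principle of selecting successful episodes fails under environmental randomness (Paster, McIlraith and Ba 2022). For general stochastic environments, sparse sampling is exponential in the horizon (Kearns, Mansour and Ng 2002). Grill et al. (2019) obtain polynomial dependence on $1/\varepsilon$ for regularized planning at a fixed discount factor. For optimal stopping, Goldberg and Chen (2018) avoid exponential dependence on the horizon, at a cost exponential in a power of $1/\varepsilon$. To our knowledge, no earlier bound for our benchmark is quasi-polynomial in all parameters.

Our planner combines soft policy iteration (Haarnoja et al. 2018) with nested rollouts (Yan et al. 2004). The rates of Cen et al. (2022) for soft policy iteration depend on the effective horizon. Our new ingredient is a horizon-free bound against a fixed competitor. The lower bound hides a large effect in many small correlations, in the spirit of Aaronson and Ambainis (2015).

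Search within a policy class has been studied statistically (Kearns, Mansour and Ng 1999; Krishnamurthy, Li and Sekhari 2025). Optimizing a controller of given size is NP-hard (Vlassis, Littman and Barber 2012), and the quasi-polynomial planner of Golowich, Moitra and Rohatgi (2023) assumes informative observations. Theorem 2 makes no such assumption and restricts the competitor instead. Its proof combines policy search by dynamic programming (Bagnell et al. 2003) with calibration updates (Hébert-Johnson et al. 2018; Zhao et al. 2021). Its spectral subroutine adapts the method of Cramer et al. (2010), Oseledets (2011) and Bakshi et al. (2024), and we do not count that subroutine as a contribution.

## 2 Methods

An episode has $H$ steps. At the history $\tau_t=(o_0,a_0,\dots,o_t)$, with $o_0$ fixed, the agent picks one of $A\ge2$ actions. The environment then draws $o_{t+1}$ from a finite set, with a law that may depend on all of $\tau_t$ and $a_t$. Finally, an outcome $Y\in[0,1]$ is drawn from a law depending on $\tau_H$. We write $J(\pi)=\mathbb E_\pi Y$.

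A *simulator* takes a possible history and an action, and returns an independent sample of the next observation. Given a complete history, it returns a sample of $Y$. The *baseline* $\pi_0$ gives every action positive probability, and these probabilities can be evaluated. Running times count simulator calls, baseline evaluations and real arithmetic.

### 2.1 Mediation and Manipulation

For a binary feature $Z$ of the episode, Herlau and Larsen maximize

$$\mathrm{NIE}=\big(\mathbb E_{\pi_0}[Y\mid Z=1]-\mathbb E_{\pi_0}[Y\mid Z=0]\big)\big(P_\pi(Z=1)-P_{\pi_0}(Z=1)\big).$$

Only the second factor involves $\pi$. For fixed $Z$, maximizing over $\pi$ is thus a control problem with outcome $Z$ or $1-Z$, according to the sign of the first factor. An $\varepsilon$-optimal solution loses at most $\varepsilon$ in NIE. We therefore treat a general outcome.

**The budget:** Define

$$L_t=\prod_{i<t}\frac{\pi(a_i\mid\tau_i)}{\pi_0(a_i\mid\tau_i)} .$$

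The *budget* of $\pi$ is $\mathbb E_{\pi_0}L_H^2$, which is one plus the $\chi^2$ divergence between the two trajectory laws. A planner is *$(C,\varepsilon)$-competitive* if its expected outcome is at least $J(\pi)-\varepsilon$ for every $\pi$ of budget at most $C$.

Some such restriction is unavoidable. With $\log_2C$ binary actions and one hidden rewarding sequence, the optimal policy has budget $C$, and finding it takes $\Omega(C)$ simulations.

**Example:** Suppose transitions and outcomes are deterministic, and we replay the best of $N$ baseline episodes. If $p=P_{\pi_0}(Y>y)$, Cauchy–Schwarz gives $P_\pi(Y>y)\le\sqrt{Cp}$. Integrating over $y$, our loss against $\pi$ is at most

$$\sup_p\sqrt{Cp}\,(1-p)^N\le\sqrt{C/N}.$$

The number of episodes needed does not depend on $H$.

### 2.2 Soft Bellman Updates

A *rule* $\rho$ is a procedure that, given a history, uses fresh randomness to return a distribution $\hat p$ over actions. The action is then drawn from $\hat p$. Policies are special cases. At temperature $\beta>0$, define

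$$v^\rho(\tau_t)=\mathbb E_\rho\Big[Y-\beta\sum_{i\ge t}\ln\frac{\hat p_i(a_i)}{\pi_0(a_i\mid\tau_i)}\ \Big|\ \tau_t\Big],\qquad q^\rho(\tau_t,a)=\mathbb E\big[v^\rho(\tau_{t+1})\mid\tau_t,a\big].$$

The *soft improvement* of $\rho$ is the policy

$$p(a\mid\tau)\propto\pi_0(a\mid\tau)\,e^{q^\rho(\tau,a)/\beta}.$$

**Lemma 1 (Horizon-free improvement).** *Let $\pi$ be any policy and $\gamma\ge0$. Suppose $v^\pi-v^\rho\le\beta\gamma$ at all histories. Then, at all histories, $v^p\ge v^\rho$ and*

$$v^\pi-v^p\le\beta\,(\gamma-1+e^{-\gamma}).$$

The competitor need not be optimal. This matters because at low temperature the optimal policy may exploit events that are far too rare to find. Against a competitor with limited information, halving the temperature creates only a limited gap, and Lemma 1 removes almost one unit of that gap per update.

> **Algorithm 1: Nested planner**
>
> 1. Set $K=\ln(16C/\varepsilon^2)$ and $\rho=\pi_0$.
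> 2. For $j=0,\dots,\lceil\log_2(4/\varepsilon)\rceil$, set $\beta=2^{-j}/K$ and repeat step 3 exactly $\lceil2K+4\rceil$ times.
> 3. Replace $\rho$ by the following rule. At $\tau$, estimate each $q^\rho(\tau,a)$ by averaging $N=\lceil10^6A^2H^4\beta^{-4}\rceil$ rollouts of the previous rule. Clip the estimates $\hat q$ to $[-4,1]$, and return $\hat p\propto\pi_0e^{\hat q/\beta}$.
> 4. Act according to the last rule.

The rules are recursive programs, evaluated only at the histories where they are called.

**Theorem 1 (Arbitrary environments).** *For every environment and baseline, $C\ge1$ and $0<\varepsilon\le1/2$, Algorithm 1 is $(C,\varepsilon)$-competitive. Its running time per episode is*

$$(HAK/\varepsilon)^{O(K\log(1/\varepsilon))},\qquad K=\ln(16C/\varepsilon^2).$$

Both statements are proved in Appendix A.

### 2.3 Parsimonious Interventions

An *$m$-state controller* keeps a memory variable with $m$ values. It draws its action and its next memory value from a distribution that depends on the time, the current memory and the current observation. The memory holds the variables through which the past influences the intervention. For instance, $b$ binary variables give $m=2^b$.

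We make two assumptions in this subsection.

- **(P1)** The observations come from a known partially observed process with $S$ states. That is, $s_0$ is fixed, $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$, and $o_t$ is a function of $s_t$.
- **(P2)** The baseline is reactive, meaning that it depends only on $(t,o_t)$.

The observations need not be informative about the state. The outcome remains an arbitrary, unknown random function of $\tau_H$.

**Theorem 2 (Finite memory).** *Assume (P1) and (P2). An algorithm running in time $\mathrm{poly}(H,S,A,m,C,1/\varepsilon,\log(1/\delta))$ returns a policy $\hat\pi$ such that, with probability at least $1-\delta$,*

$$J(\hat\pi)\ge J(\pi)-\varepsilon$$

*for every $m$-state controller $\pi$ of budget at most $C$. The policy $\hat\pi$ runs in polynomial time without the simulator. It need not have $m$ states or budget $C$.*

The proof is in Appendix B. If $Y$ is a known function of the final state, filtering implements the simulator. Theorem 2 is then a polynomial-time planning algorithm, against this benchmark, for every finite partially observed decision process.

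### 2.4 The Combined Policy

The agent of Herlau and Larsen follows a policy $\pi_b$ until $Z$ becomes true, and a policy $\pi_a$ afterwards. Fix these two policies. Choosing $Z$ to maximize the return of the combined policy then needs no budget assumption.

**Corollary (Choosing the variable).** *Let $H\ge2$ and $0<\varepsilon\le1/2$.*

1. *In every environment, given a simulator and samplers for $\pi_a$ and $\pi_b$, a switching rule within $\varepsilon$ of the best randomized stopping time can be executed in time $(H/\varepsilon)^{O(\log(H/\varepsilon)\log(1/\varepsilon))}$.*
2. *Under (P1), with known reactive $\pi_a$ and $\pi_b$, a switching rule within $\varepsilon$ of the best event detected by an $m$-state stochastic automaton can be found with high probability in polynomial time.*

The short proof is at the end of Appendix B.

## 3 The NESTED Environment

We now construct environments in which the recursion of Algorithm 1 cannot be avoided. Fix integers $k\ge1$ and $d\ge16k$, and set

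$$n=d^4,\qquad \eta=\frac1{16k},\qquad z=\sqrt{2\ln(1/\eta)},\qquad \phi(x)=\min\{1,\max\{0,x/\sqrt n-z\}\}.$$

Actions and observations take values in $\{\pm1\}$. The observations are independent fair signs and the baseline is uniform, so (P1) and (P2) hold. Only the outcome function is unknown.

Each instance has a *level* and a *type* $b\in\{0,1\}$. An instance of level $0$ ends immediately with outcome $b$. An instance of level $j\ge1$ lasts $2n$ steps and then continues with a *child* of level $j-1$.

Let $u=(a_1,x_1,\dots,a_n,x_n)$ record the actions and observations of the first $n$ steps. Let $y\in\{\pm1\}^n$ record the observations of the next $n$ steps, whose actions are ignored. Attach an independent fair sign $\sigma$ to every proper prefix of $u$, and define

$$S^1(u)=\sum_{i=1}^n\sigma(a_1,x_1,\dots,x_{i-1})\,a_i,\qquad S^0(u)=\sum_{i=1}^n\sigma(a_1,x_1,\dots,x_{i-1},a_i)\,x_i .$$

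Given the signs, each pair $(u,y)$ receives an independent child, whose type is $1$ with probability $\phi(S^b(u))$. All these choices are made once, before any interaction.

In type $1$, the agent can steer the sum toward children of type $1$. In type $0$, the same kind of sum is pure luck. Telling the two apart requires knowing the types of many children, and each child poses the same problem one level down.

**Theorem 3 (Lower bound).** *Let $H=2kd^4$ and $C=(16k)^{18k}$. Every planner that is $(C,1/2)$-competitive on all NESTED instances of level $k$ makes, in the worst case, at least*

$$\tfrac14H^{k/10}-1$$

*outcome queries. This holds even with unlimited computation and with adaptive queries at arbitrary complete histories, before or during the episode.*

The proof is in Appendix C. Here $k=\Theta(\log C/\log\log C)$. Taking $d=C$ gives $H\le C^5$, so no bound polynomial in $H$ and $C$ is possible.

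## 4 Conclusion

Manipulating a variable can be much harder than observing it. For fixed accuracy and horizons at least polylogarithmic in $C$, the worst-case exponent of $H$ lies between $\Omega(\log C/\log\log C)$ and $O(\log C)$. In deterministic environments, the number of simulated episodes does not depend on $H$ at all.

This gives one precise reason to prefer small causal descriptions. Theorems 2 and 3 apply to the same environments, baseline, simulator and budget. They differ in whether the competing intervention has a small memory, and that alone changes the cost from superpolynomial to polynomial.

The results have limits. They require a simulator, which Theorem 1 also uses while acting. The budget concerns whole trajectories, and can be exponential for policies that differ from the baseline at every step. The polynomials are large, and we report no experiments. The results do not show that maximizing the NIE over $Z$ identifies a true mediator. Closing the factor $\log\log C$, and finding the best dependence on $\varepsilon$, remain open.

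## References

- Aaronson, S.; and Ambainis, A. 2015. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*.
- Bagnell, J. A.; Kakade, S.; Ng, A.; and Schneider, J. 2003. Policy search by dynamic programming. *NeurIPS*.
- Bakshi, A.; et al. 2024. Learning the closest product state. arXiv:2411.04283.
- Cen, S.; Cheng, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2022. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.
- Cramer, M.; et al. 2010. Efficient quantum state tomography. *Nature Communications*.
- Goldberg, D. A.; and Chen, Y. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- Golowich, N.; Moitra, A.; and Rohatgi, D. 2023. Planning and learning in partially observable systems via filter stability. *STOC*.
- Grill, J.-B.; et al. 2019. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.
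- Haarnoja, T.; Zhou, A.; Abbeel, P.; and Levine, S. 2018. Soft actor-critic. *ICML*.
- Hébert-Johnson, U.; Kim, M.; Reingold, O.; and Rothblum, G. 2018. Multicalibration. *ICML*.
- Herlau, T.; and Larsen, R. 2022. Reinforcement learning of causal variables using mediation analysis. *AAAI*; arXiv:2010.15745.
- Huang, A.; et al. 2025. Is best-of-N the best of them? *ICML*.
- Kearns, M.; Mansour, Y.; and Ng, A. 1999. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Kearns, M.; Mansour, Y.; and Ng, A. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Krishnamurthy, A.; Li, G.; and Sekhari, A. 2025. The role of environment access in agnostic reinforcement learning. *COLT*.
- Oseledets, I. 2011. Tensor-train decomposition. *SIAM Journal on Scientific Computing*.
- Paster, K.; McIlraith, S.; and Ba, J. 2022. You can't count on luck. *NeurIPS*.
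- Pearl, J. 2001. Direct and indirect effects. *UAI*.
- Vlassis, N.; Littman, M.; and Barber, D. 2012. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*.
- Yan, X.; Diaconis, P.; Rusmevichientong, P.; and Van Roy, B. 2004. Solitaire: Man versus machine. *NeurIPS*.
- Zhao, S.; Kim, M.; Sahoo, R.; Ma, T.; and Ermon, S. 2021. Calibrating predictions to decisions. *NeurIPS*.

## Appendix A: Arbitrary Environments

### Proof of Lemma 1

Divide all values by $\beta$, and write $v=v^\rho$ and $q=q^\rho$. At a nonterminal history $\tau$, put

$$Tv=\ln\sum_a\pi_0(a)e^{q(a)}.$$

Every distribution $b$ over actions satisfies

$$\langle b,q\rangle-\mathrm{KL}(b\|\pi_0)=Tv-\mathrm{KL}(b\|p).\tag{1}$$

Averaging (1) over the distribution returned by $\rho$ shows that $r:=Tv-v\ge0$.

Let $w=v^p-v$ and $g=v^\pi-v$. Both vanish at complete histories. Write $\tau'$ for the next history. Applying (1) with $b=p$ and with $b=\pi$ gives

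$$w(\tau)=r+\mathbb E_p\,w(\tau'),\qquad g(\tau)=r-\mathrm{KL}(\pi\|p)+\mathbb E_\pi\,g(\tau').$$

The first identity implies $w\ge0$. The second, together with the Gibbs variational inequality and Jensen's inequality, implies

$$g(\tau)\le r+\ln\mathbb E_p\,e^{g(\tau')}.\tag{2}$$

Let $F(x)=\ln(1+e^\gamma x)$. We prove $g\le F(w)$ by backward induction. It holds at complete histories. At any other history there are two cases.

- If $w(\tau)\ge1-e^{-\gamma}$, then $F(w(\tau))\ge\gamma\ge g(\tau)$.
- Otherwise, (2) and the induction hypothesis give
$$g(\tau)\le r+\ln\big(1+e^\gamma\,\mathbb E_pw(\tau')\big)=r+F\big(w(\tau)-r\big)\le F(w(\tau)).$$
The last step uses $F'\ge1$ on $[0,1-e^{-\gamma}]$.

Consequently $w\ge e^{g-\gamma}-e^{-\gamma}$. The function $x-e^{x-\gamma}$ is increasing for $x\le\gamma$, so

$$v^\pi-v^p=g-w\le g-e^{g-\gamma}+e^{-\gamma}\le\gamma-1+e^{-\gamma}.\qquad\square$$

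### Proof of Theorem 1

Fix a policy $\pi$ of budget at most $C$. Note that $K\ge2$.

**Step 1: Bounding the competitor's information at every history.** Define

$$M(\tau_t)=\mathbb E_\pi\Big[\prod_{i\ge t}\frac{\pi(a_i\mid\tau_i)}{\pi_0(a_i\mid\tau_i)}\ \Big|\ \tau_t\Big].$$

By Jensen's inequality, the expected remaining sum of one-step KL divergences of $\pi$ from $\pi_0$ is at most $\ln M(\tau_t)$.

Under $\pi$, the process $L_tM(\tau_t)$ is a nonnegative martingale with mean at most $C$. The process $1/L_t$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\varepsilon/2$ they never exceed $4C/\varepsilon$ and $4/\varepsilon$, respectively. On that event, $M(\tau_t)\le e^K$ for all $t$.

Let $\pi'$ follow $\pi$ until the first history with $M>e^K$, and follow $\pi_0$ from then on. Then $J(\pi')\ge J(\pi)-\varepsilon/2$. The expected remaining KL divergence of $\pi'$ is at most $K$ at every history.

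**Step 2: One sampled update.** Say that $\rho$ has *gap* $\gamma$ if $v^{\pi'}-v^\rho\le\beta\gamma$ everywhere. Suppose this holds with $2\le\gamma\le K+4$.

Since $v^{\pi'}\ge-\beta K$ and $\beta\le1/K$, we have

$$-4\le v^\rho\le v^p\le1.$$

Clipping therefore cannot increase the estimation error. Every rule built so far satisfies $|\beta\ln(\hat p/\pi_0)|\le5$, because it was built at a temperature of at least $\beta$. The same bound holds for $p$. Each rollout return thus has absolute value at most $6H$.

Put $x=\|\hat q-q^\rho\|_\infty/\beta$. At every history,

$$\mathbb Ex\le\frac{6AH}{\beta\sqrt N}\le\frac{\beta}{152H}.$$

Moreover $|\ln(\hat p/p)|\le2x$. It follows that $\mathrm{KL}(\hat p\|p)\le2x$ and $\|\hat p-p\|_1\le4x$.

Let $\rho'$ be the new rule. Telescoping $v^p$ along a trajectory of $\rho'$ gives

$$v^{\rho'}-v^p=\mathbb E_{\rho'}\sum_t\Big[\big\langle\hat p-p,\ q^p-\beta\ln(p/\pi_0)\big\rangle-\beta\,\mathrm{KL}(\hat p\|p)\Big],$$

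where the sum runs over the remaining steps. Each bracket is at least $-9\cdot4x-2\beta x\ge-38x$. Hence $v^{\rho'}\ge v^p-\beta/4$. By Lemma 1, the rule $\rho'$ has gap

$$\gamma-1+e^{-\gamma}+\tfrac14\le\gamma-\tfrac12.$$

**Step 3: The temperature schedule.** Initially $v^{\pi'}-v^{\pi_0}\le1=\beta K$, so the baseline has gap $K+4$. By Step 2, a phase of $\lceil2K+4\rceil$ updates reduces a gap of $K+4$ to $2$.

Halving $\beta$ raises $v^{\pi'}$ by at most $\beta K/2$ and does not lower $v^\rho$. Their difference is then at most

$$2\beta+\beta K/2=(\beta/2)(K+4).$$

So the next phase again starts with gap $K+4$.

In the last phase, $\beta K\le\varepsilon/4$. The final rule therefore satisfies

$$J(\rho)\ge v^\rho(\tau_0)\ge J(\pi')-\beta(K+2)\ge J(\pi)-\varepsilon .$$

The algorithm does not depend on $\pi$, so this holds for every competitor.

**Step 4: Running time.** One call to a rule makes at most $ANH$ calls to its predecessor and $O(ANH)$ other operations. Since $\beta\ge\varepsilon/(8K)$ throughout, $N$ is polynomial in $HAK/\varepsilon$. The recursion has depth $O(K\log(1/\varepsilon))$, which gives the stated bound. $\square$

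## Appendix B: Finite Memory

Fix $n\le H$. Inner products refer to the baseline law of the path $(s_0,a_0,\dots,s_n)$, which is a known Markov chain.

A function has *width $m$* if, for each $i<n$, it is a sum of $m$ products of the form

$$(\text{function of the path up to }s_i)\times(\text{function of the path from }s_i\text{ on}).$$

**Lemma 2.** *Let $h$ be a function of $\tau_n$ for which independent unbiased samples in $[-1,1]$ can be drawn at any possible $\tau_n$. Let $0<\alpha,\delta<1$. An algorithm using $\mathrm{poly}(H,S,A,m,1/\alpha,\log(1/\delta))$ time and samples does one of the following, with probability at least $1-\delta$:*

- *(a) it returns a polynomial-time computable function $g$ of $\tau_n$ with $2\langle g,h\rangle-\|g\|^2\ge\alpha^2/2$;*
- *(b) it correctly reports that $|\langle w,h\rangle|\le3\alpha\|w\|$ for every $w$ of width $m$.*

*Proof.* Set $D=\lceil2Hm/\alpha^2\rceil$ and $\zeta=\alpha^2/(4HmS)$.

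**Construction.** For $i=n,\dots,0$ and each state $s$, we build a vector $U_i$ of at most $D$ functions of the path from $s_i$ on. They will be orthonormal conditionally on $s_i=s$. Start with $U_n=1$.

Let $\mu(e\mid s)$ be the probability of the transition $e=(a_i,s_{i+1})$. Let $\xi_i$ list the functions

$$\mu(e\mid s)^{-1/2}\,\mathbf 1\{(a_i,s_{i+1})=e\}\,U_{i+1,l}$$

over all possible $e$ and all components $l$. These at most $ASD$ functions are conditionally orthonormal. Define

$$c_i^h=\mathbb E[\xi_ih\mid s_0,a_0,\dots,s_i],\qquad G_{i,s}=\mathbb E\big[\mathbf 1\{s_i=s\}\,c_i^h(c_i^h)^{\top}\big].$$

Bessel's inequality gives $\operatorname{tr}G_{i,s}\le P(s_i=s)$.

To estimate $G_{i,s}$, draw one prefix and two independent continuations, with independent samples $V,V'$ of $h$. Each entry of $\mathbf 1\{s_i=s\}VV'\xi_i(\xi_i')^{\top}$ is unbiased and has second moment at most $1$. Median-of-means estimation, with fresh samples for each $i$, gives symmetric estimates within $\zeta$ in operator norm at polynomial cost. A union bound makes all estimates in this proof accurate with probability $1-\delta$.

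Let $U_i$ be the coordinates of $\xi_i$ along the top $D$ eigenvectors of the estimate, keeping all of them if there are fewer. Let $R$ project onto the discarded eigenvectors. By Weyl's inequality,

$$\|RG_{i,s}R\|_{\rm op}\le P(s_i=s)/D+2\zeta.\tag{3}$$

**Approximation.** Let $\Pi_i$ be the orthogonal projection onto linear combinations of $U_i$ whose coefficients depend on the path up to $s_i$. The range of $\Pi_{i+1}$ consists of the corresponding combinations of $\xi_i$. The ranges are therefore nested, with $\Pi_n=I$, and the projections $\Delta_i=\Pi_{i+1}-\Pi_i$ are mutually orthogonal.

Let $w$ have width $m$. On the event $s_i=s$, the vector $Rc_i^w$ lies in a fixed subspace of dimension at most $m$. Projecting $Rc_i^h$ onto that subspace and using (3) gives

$$|\langle\Delta_iw,\Delta_ih\rangle|=\big|\mathbb E[Rc_i^w\cdot Rc_i^h]\big|\le\|\Delta_iw\|\sqrt{m(1/D+2S\zeta)}\le\|\Delta_iw\|\,\frac{\alpha}{\sqrt H}.$$

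Put $\theta=\mathbb E[U_0h]$, so that $\Pi_0h=\theta\cdot U_0$. Summing over $i$ and applying Cauchy–Schwarz yields

$$|\langle w,h\rangle|\le(|\theta|+\alpha)\|w\|.$$

**Output.** Compute an estimate $\hat\theta$ with $|\hat\theta-\theta|\le\alpha/4$. If $|\hat\theta|<\alpha$, report (b). Otherwise return $g=\mathbb E[\hat\theta\cdot U_0\mid\tau_n]$. Then $\|g\|\le|\hat\theta|$ and $\langle g,h\rangle=\hat\theta\cdot\theta$, so

$$2\langle g,h\rangle-\|g\|^2\ge|\hat\theta|^2-\alpha|\hat\theta|/2\ge\alpha^2/2 .$$

Finally, $U_0$ is a product of matrices indexed by the transitions. The forward recursion over hidden states therefore evaluates $g$ in polynomial time. $\square$

### Proof of Theorem 2

Set $\alpha=\varepsilon/(6HA^2\sqrt C)$. We construct deterministic decisions $\hat\pi_t$ for $t=H-1,\dots,0$.

**Stage $t$.** Let $Q_a(\tau_t)$ be the expected outcome of playing $a$ and then following the decisions already constructed. Maintain predictions $q_a(\tau_t)\in[0,1]$, initially zero. Let $\hat\pi_t$ maximize them, with fixed tie-breaking, and let $I_b$ indicate $\hat\pi_t=b$.

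For each pair of actions $(a,b)$, apply Lemma 2 to

$$h_{ab}=I_b\,(Q_a-q_a),$$

which can be sampled with one rollout. If some call returns $g$, replace $q_a$ by $q_a+I_bg$ clipped to $[0,1]$, recompute $\hat\pi_t$, and repeat. Stop when all pairs give report (b).

An update decreases $\sum_a\|Q_a-q_a\|^2$ by at least

$$2\langle g,h_{ab}\rangle-\|I_bg\|^2\ge\alpha^2/2.$$

The sum starts at no more than $A$, so each stage has at most $2A/\alpha^2$ updates. We abort if this limit is exceeded, and divide $\delta$ among the polynomially many calls.

The decision $\hat\pi_t$ is evaluated by replaying its list of updates. This takes polynomial time and uses neither the simulator nor later decisions. The whole construction is therefore polynomial.

**Comparison.** Let $\pi$ be an $m$-state controller of budget at most $C$, and define

$$w_{t,a}(\tau_t)=L_t\,\pi(a\mid\tau_t).$$

The numerator of this expression is the probability that the controller produces $a_0,\dots,a_{t-1},a$ when given the observations. Splitting that probability according to the memory at time $i$, and using (P2) for the denominator, shows that $w_{t,a}$ has width $m$. Also $0\le w_{t,a}\le L_t$. Since $L_t$ is a baseline martingale, $\|w_{t,a}\|\le\sqrt C$.

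At the end of stage $t$, we have $q_a\le q_b$ wherever $I_b=1$. Hence

$$\big\langle w_{t,a},\,Q_a-Q_{\hat\pi_t}\big\rangle=\sum_b\big\langle w_{t,a},\,I_b(Q_a-Q_b)\big\rangle\le\sum_b\big\langle w_{t,a},\,h_{ab}-h_{bb}\big\rangle\le6A\alpha\sqrt C .$$

Telescoping the value of $\hat\pi$ along a trajectory of $\pi$ shows that $J(\pi)-J(\hat\pi)$ is the sum of the left side over $t$ and $a$. This sum is at most $6HA^2\alpha\sqrt C=\varepsilon$. $\square$

### Proof of the Corollary

Form an environment with two actions, *continue* and *switch*. Primitive actions are drawn from $\pi_b$ before the first switch and from $\pi_a$ afterwards, and are included in the observations. Every policy in this environment defines a switching rule.

Let the baseline choose *switch* with probability $1/H$ at each step. Any stopping time is implemented by a policy that copies the baseline after its first switch. That policy satisfies

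$$L_H\le H(1-1/H)^{-H}\le4H,$$

so its budget is at most $4H$. Theorem 1 gives the first claim.

For the second claim, add the last primitive action and a switch flag to the state. An $m$-state detector gives an $(m+1)$-state controller, and Theorem 2 applies. $\square$

## Appendix C: The Lower Bound

We show that the two types have very different values, and then that few queries cannot distinguish them.

### Type 1 can be manipulated

Let $\nu=(2z+1)/\sqrt n\le1$. During the first $n$ steps of each type-$1$ level, play the sign attached to the current prefix with probability $(1+\nu)/2$. Everywhere else, play uniformly.

In every instance, this policy has budget at most

$$(1+\nu^2)^{nk}\le e^{9z^2k}=C.$$

Under it, $S^1$ is a sum of $n$ independent signs with total mean $(2z+1)\sqrt n$. By Hoeffding's inequality, $\phi(S^1)=1$ with probability at least $1-\eta$. Averaged over type-$1$ instances of level $k$, its expected outcome is therefore at least $1-k\eta=15/16$.

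### Type 0 cannot be manipulated

Let $\omega_j$ be the expected optimal value of a type-$0$ instance of level $j$, where the policy may know the instance. Then $\omega_0=0$.

Condition on the signs at the top level. For each $u$, the optimal values of the $2^n$ children $(u,y)$ are independent and lie in $[0,1]$. Their mean is at most $\phi(S^0(u))+\omega_{j-1}$.

There are $4^n$ values of $u$. By Hoeffding's maximal inequality, the expected largest absolute deviation of an average over $y$ from its mean is at most

$$\sqrt{\frac{\ln(2\cdot4^n)}{2\cdot2^n}}\le\sqrt{\frac{2n}{2^n}}\le\eta.$$

The last inequality follows from $n\ge\eta^{-4}$ and $n\ge16^4$.

Under any policy, $S^0$ is a sum of $n$ independent fair signs, because each $x_i$ is drawn after its coefficient is determined. Thus $\mathbb E\phi(S^0)\le e^{-z^2/2}=\eta$. We obtain $\omega_j\le\omega_{j-1}+2\eta$, and so $\omega_k\le1/8$.

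### The type is hidden

Put $\lambda=3/d$.

**Lemma 3.** *For each $j$, there is a randomized procedure with a sealed input bit $b$ that answers outcome queries and has the following properties.*

1. *For each $b$, its answers are distributed as those of a random level-$j$ instance of type $b$.*
2. *Against any adaptive querier, the probability that it reads $b$ is at most $\lambda^j\,\mathbb E\mathcal Q$. Here $\mathcal Q$ counts the queries up to and including the one at which $b$ is read, or all queries if it is never read.*

*Proof.* At level $0$, read $b$ at the first query.

At level $j$, route each query to an independent level-$(j-1)$ procedure for the relevant child. Leave that child's type undetermined until its procedure asks to read it. Call this event a *request*. Each child makes at most one request.

**Coupling the signs.** Maintain the signs used by both $S^0$ and $S^1$, assigning them only when needed. On a request from $(u,y)$, go through the $n$ steps of $u$.

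- If both signs at a step are unassigned, draw one fair sign and assign them so that both increments equal it.
- If only one is unassigned, draw it fairly.

Within each of the two sums, every newly assigned sign is fair and independent of the past.

At the $i$-th request, the increments of the two sums differ in at most $i-1$ steps. This is clear for $i=1$. For $i>1$, take an earlier requested path that shares the largest number of complete steps with $u$. On those steps, $u$ inherits that path's discrepancies. The next step adds at most one. At every later step both signs are new, so the increments agree.

For $i\le d$, it follows that

$$|\phi(S^1(u))-\phi(S^0(u))|\le2d/\sqrt n=2/d.$$

**Answering a request.** Draw a fresh uniform variable $U\in[0,1]$, and give the child the type $\mathbf 1\{U\le\phi(S^b(u))\}$. For the first $d$ requests, read $b$ only if the two possible answers differ. At request $d+1$, read $b$ in any case.

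For fixed $b$, this samples the signs and child types of a type-$b$ instance when they are first needed. The signs for the other type affect only the time at which $b$ is read. Together with the induction hypothesis, this proves property 1.

**Counting.** Stop the interaction when $b$ is read, and let $\mathcal R$ be the number of requests made. Each of the first $d$ requests causes a reading with conditional probability at most $2/d$. Therefore

$$P(b\text{ is read})\le\tfrac2d\,\mathbb E\mathcal R+P(\mathcal R>d)\le\lambda\,\mathbb E\mathcal R.$$

Until a given child makes its request, the rest of the system acts on it as an adaptive querier whose coins are independent of the child's. Applying the induction hypothesis to each child and summing gives $\mathbb E\mathcal R\le\lambda^{j-1}\mathbb E\mathcal Q$. This proves property 2. $\square$

### Proof of Theorem 3

Suppose a $(C,1/2)$-competitive planner makes at most $q$ outcome queries. Its expected outcome is at least $15/16-1/2=7/16$ on a random type-$1$ instance, and at most $1/8$ on a random type-$0$ instance.

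Treat the outcome of the real episode as one more query, and answer all queries using Lemma 3. Run the two types with the same random choices. They give the same outcome unless $b$ is read, so

$$\tfrac5{16}\le(q+1)(3/d)^k .$$

Finally, $d\ge16k$ implies $H\le d^5$ and $d/3\ge\sqrt d\ge H^{1/10}$. Hence $q\ge\frac14H^{k/10}-1$. $\square$
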